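\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{examp}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newenvironment{example}{\begin{examp}\rm}{\end{examp}}

\begin{document}

\title{Maximal Recurrent Profiles for Belief Evolution\\ in Finite Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of
\emph{Majority Rule for Belief Evolution in Social Networks}. In a
finite directed network, a random group of agents follows the local
majority in each round. If every group has probability at least some
fixed $\varepsilon>0$ in every round, whatever the past, then the
beliefs reach an equilibrium with probability one. The usual proofs
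construct a sequence of updates leading to an equilibrium and then
appeal to absorption. We construct no sequence. We take a maximal set
of believers among those that occur infinitely often, and one use of
monotonicity shows that it is already an equilibrium.
\end{abstract}

\section{Introduction}

Whether agents who imitate one another ever settle down is a basic
question about social influence. Suppose that each agent in a finite
network either believes or disbelieves a statement, and sides with the
majority of her neighborhood whenever she reconsiders. If all agents
reconsider together, their beliefs can oscillate forever. The main
theorem of \cite{MR} (Theorem~4 there) says that they do settle, with
probability one, if those who reconsider are drawn at random and the
chance of each group stays bounded away from zero.

The original proof has two parts. It first builds a path to an
equilibrium, through an increasing phase and a decreasing phase, and
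checks the endpoint by a case analysis. It then passes to the strongly
connected components of a transition graph on all profiles. Other
approaches obtain such a path by induction; see
Section~\ref{related}.

In this paper, we read the equilibrium off the random run itself.
Among the sets of believers that occur infinitely often, take a
maximal one, $P$. Nobody wants to join $P$, since otherwise a larger
set would occur infinitely often. Nobody wants to leave $P$ either,
since after leaving she would never see more support than she saw at
$P$, and so $P$ could not return.

The formal version of this argument is the proof of
Theorem~\ref{main}. It needs only that majority rule is monotonic, and
that a chance of at least $\varepsilon$ which is offered infinitely
often is taken infinitely often. We prove both facts, so no cited
result is used. The proof covers all monotonic rules, and the existence
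of a converging sequence, from which the original proof starts, comes
out as a corollary.

\section{Belief Evolution and Recurrent Profiles}

We use the model of \cite{MR}, written in terms of sets. A
\emph{social network} is a directed graph $\langle A,T\rangle$ with a
loop at each agent $a\in A$. Throughout, $A$ is finite.

\begin{definition}[Profile and evolution function]
A \emph{belief profile} is a set $P\subseteq A$, whose members are the
agents who believe the statement. A \emph{belief evolution function}
is a map $f:2^A\to2^A$. It is \emph{monotonic} if $P\subseteq P'$
implies $f(P)\subseteq f(P')$. A profile with $f(P)=P$ is an
\emph{equilibrium}.
\end{definition}

Here, $a\in f(P)$ means that $a$ would be a believer after
reconsidering at $P$. When exactly the agents of a group
$B\subseteq A$ reconsider, the new profile is
\[
f^B(P)=(P\setminus B)\cup(f(P)\cap B).
\]
In particular,
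\begin{equation}\label{step}
f^B(P)\subseteq P\cup f(P).
\end{equation}

\begin{definition}[Asynchronous evolution]
An initial profile $P^0$ and groups $B_1,B_2,\dots$ determine the
\emph{run} $P^{t+1}=f^{B_{t+1}}(P^t)$. The run \emph{converges} if
some $P^t$ is an equilibrium. A profile is \emph{recurrent} in the run
if it equals $P^t$ for infinitely many $t$.
\end{definition}

A run stays at any equilibrium that it reaches. Every run has a
recurrent profile, as there are only finitely many profiles.

\begin{definition}[Random asynchronous evolution]\label{random}
In \emph{random asynchronous evolution}, $P^0$ is fixed, the groups
are random, and there is an $\varepsilon>0$ such that every
$B\subseteq A$ satisfies
\begin{equation}\label{chance}
\Pr(B_{t+1}=B\mid B_1,\dots,B_t)\ge\varepsilon
\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

This makes precise the assumption in \cite{MR} that any group can be
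drawn at any profile. It holds when the agents toss independent coins,
agent $a$ reconsidering with probability $p_a\in(0,1)$. It also allows
correlated agents, and probabilities that depend on the round, the
profile or the whole past. Example~\ref{square} will show that the
uniform bound cannot be replaced by mere positivity.

The next standard fact is all the probability that we need.

\begin{proposition}\label{fair}
If a group $B$ satisfies \eqref{chance} for some $\varepsilon>0$,
then, with probability one, $f^B(P)$ is recurrent for every recurrent
profile $P$.
\end{proposition}
\begin{proof}
Fix a profile $P$ and a time $s$. Call $t\ge s$ a \emph{trial} if
$P^t=P$, and a \emph{success} if also $B_{t+1}=B$. The groups
$B_1,\dots,B_t$ determine whether $t$ is a trial and how all earlier
trials ended. So by \eqref{chance}, the probability that there are at
least $k$ trials and the first $k$ fail is at most
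$(1-\varepsilon)^k$. Hence, almost surely, if $P$ is recurrent then
$f^B(P)$ occurs after time $s$. There are only countably many pairs
$(P,s)$, and the claim follows.
\end{proof}

\section{Convergence under Majority Rule}

Let $\Gamma(a)=\{b\mid(a,b)\in T\}$ be the set of agents whom $a$
observes, herself included.

\begin{definition}[Majority rule]
The \emph{majority rule} $m$ puts $a$ in $m(P)$ exactly when
$|\Gamma(a)\cap P|>|\Gamma(a)\setminus P|$, or these two numbers are
equal and $a\in P$.
\end{definition}

\begin{proposition}\label{mono}
The majority rule is monotonic.
\end{proposition}
\begin{proof}
We have $a\in m(P)$ iff
$|\Gamma(a)\cap P|-|\Gamma(a)\setminus P|+|\{a\}\cap P|>0$, and the
left side does not decrease when $P$ grows.
\end{proof}

Two examples, which the proof does not use, show what the randomness
has to overcome.

\begin{example}\label{square}
Place agents $1,2,3,4$ on a cycle, each observing herself and her two
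neighbors, and let $P^0=\{1,3\}$. If everybody reconsiders in every
round, majority rule alternates between $\{1,3\}$ and $\{2,4\}$. Now
let each agent independently skip round $t\ge1$ with probability
$2^{-t-3}$. Every group has positive probability in every round. Yet
with probability at least $1-4\sum_{t\ge1}2^{-t-3}=1/2$, nobody ever
skips and the run does not converge.
\end{example}

\begin{example}\label{pentagon}
Let $A=\mathbb{Z}/5\mathbb{Z}$ and $\Gamma(a)=\{a,a-1,a-2\}$. Updating
agent $2$ and then agent $0$ by majority rule gives
$\{0,1\}\to\{0,1,2\}\to\{1,2\}$, a rotation of the initial profile.
Repeating this produces a cycle. So in a directed network there need
not be a potential that drops at every change of belief, even when
agents move one at a time.
\end{example}

We now prove the main theorem.

\begin{theorem}\label{main}
For every finite network and initial profile, random asynchronous
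evolution (Definition~\ref{random}) under a monotonic function $f$, in
particular under majority rule, converges with probability one.
\end{theorem}
\begin{proof}
Almost every run satisfies the conclusion of Proposition~\ref{fair}
for all of the finitely many groups. In such a run, let $P$ be maximal
under inclusion among the recurrent profiles, and put $Q=f(P)$.

The profile $f^Q(P)=P\cup Q$ is recurrent, so $Q\subseteq P$ by
maximality.

The profile $f^A(P)=Q$ is recurrent too, so the run visits $Q$.
Whenever $P^t\subseteq Q$, monotonicity gives
$f(P^t)\subseteq f(P)=Q$, and then $P^{t+1}\subseteq Q$ by
\eqref{step}. Thus every profile after that visit lies in $Q$. The
recurrent profile $P$ is one of them, so $P\subseteq Q$.

Hence $P=f(P)$, and the run reaches this equilibrium.
\end{proof}

Theorem~3 of \cite{MR} follows, in the monotonic generality in which
it is proved there.

\begin{corollary}\label{exists}
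For every finite network, monotonic function and initial profile, some
sequence of groups gives a converging run.
\end{corollary}
\begin{proof}
Draw the groups independently and uniformly, and apply
Theorem~\ref{main}. An event of probability one is not empty.
\end{proof}

Much of the related literature lets only one agent move in each round.
That model is not part of the theorem in \cite{MR}, but the same
choice of $P$ handles it.

\begin{theorem}\label{single}
Theorem~\ref{main} remains true if \eqref{chance} is assumed only for
the groups with exactly one member.
\end{theorem}
\begin{proof}
Fix a run satisfying the conclusion of Proposition~\ref{fair} for all
these groups, and a maximal recurrent profile $P$. Each
$Q_a=f^{\{a\}}(P)$ is recurrent and agrees with $P$ outside $\{a\}$,
so $Q_a\subseteq P$. Since $a\in Q_a$ iff $a\in f(P)$, we get
$f(P)\subseteq P$, and hence $f(P)\subseteq Q_a$ for every $a$. Now
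$P^t\subseteq Q_a$ implies $f(P^t)\subseteq f(P)\subseteq Q_a$, and so
$P^{t+1}\subseteq Q_a$. The run visits $Q_a$ and later $P$, so
$P=Q_a$. This holds for all $a$, that is, $P=f(P)$.
\end{proof}

\section{Related Work}\label{related}

The model, the theorem and the observation that monotonicity is the
relevant property are taken from \cite{MR}. Moving first upward and
then downward is also a common method elsewhere. Bredereck and Elkind
\cite{BE} use it for majority diffusion. It appears for binary
supermodular games in \cite[Proposition~2]{ACFV}, and Neary
\cite{Neary} combines the two one-directional processes to find the
extreme outcomes of best-response dynamics. Improvement paths to
equilibrium under strategic complementarities were studied earlier in
\cite{FM,KTY}.

Even in a streamlined form, this method has four steps. One adds
believers until $f(P)\subseteq P$, shows that this inclusion survives
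as believers drop out, runs the descent to its end, and shows that the
random process eventually follows such a path of many rounds. In our
proof, the maximal choice does the work of the first step, and a
single comparison with $f(P)$ does that of the second. There is no
descent to run, because the maximum is taken over recurrent profiles
instead of reachable ones. Probability is needed only for single
rounds. The price is that the proof gives no bound on the length of a
converging sequence, whereas the two phases need at most $2|A|$
changes of belief.

Another closely related line of work concerns Boolean networks.
Richard \cite{Richard} proved that an attractor of the one-agent
dynamics with more than one state forces a negative circuit in the
interaction graph. This more general theorem implies
Corollary~\ref{exists}; its proof follows signed paths and uses an
induction over attractors. For monotonic networks, Melliti et al.\
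\cite{MRRS} reach an equilibrium with each agent changing at most
once, and Aracena et al.\ \cite{AGRS} inductively build one sequence
of $O(|A|^3)$ updates that works for all such networks and all initial
profiles. To obtain random convergence from these results, one still
adds the absorption argument.

Our ingredients are not new. Showing that an extremal element is a
fixed point by two opposite inclusions is the pattern of Tarski's
proof \cite{Tarski}. That the subsets of $Q$ cannot be left once
$f(Q)\subseteq Q$ is a familiar property of monotonic maps. The
closest use that we know is by Richard and Tonello
\cite[Lemma~15]{RT}, who confine attractors of certain signed networks
in order intervals of this kind. The conclusion of
Proposition~\ref{fair} is essentially the fairness condition of
population protocols \cite{AADFP}. What we contribute is the direct
proof from a maximal recurrent profile, which, as far as we know, has
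not been given before.

\section{Conclusion}

We revisited the convergence of belief evolution in finite networks
under monotonic rules, of which majority rule is one. The outcome can
be put in three points.
\begin{itemize}
\item If every group has conditional probability at least a fixed
$\varepsilon>0$ in every round, then almost surely a maximal recurrent
profile is an equilibrium. This proves the main theorem of \cite{MR}
with no constructed path, case analysis or transition graph.
\item The existence of a converging sequence follows from random
convergence, and need not be established first.
\item The same choice of profile works when the lower bound is assumed
only for single agents.
\end{itemize}

\end{document}
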